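# Minimax PAC Bounds for Meta-Reinforcement Learning with Decomposable Task Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-reinforcement learning (meta-RL) tasks are sequences of independently drawn sub-tasks. Rimon et al. (2024) stated a PAC bound for this setting in which, for a fixed horizon, the number of sub-tasks does not appear. We determine the minimax regret of their problem up to constant factors. For $N$ training tasks, horizon $H$, unit-bounded rewards, and $K$ equally long sub-tasks with $\alpha$-Hölder priors in dimension $d$, it is $H\min\{1,(K^{\alpha+d}/N^{\alpha})^{1/(2\alpha+d)}\}$. In particular, the stated bound fails for large $K$, and our rate improves on its repaired form by a power of $K\log N$. The rate is a special case of a formula that is tight for arbitrary sub-task dimensions, every strength of coupling between sub-tasks, and every $\alpha>0$. For weakly coupled sub-tasks, the formula recovers the earlier bound without its logarithm.

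## 1 Introduction

A meta-RL agent is trained on finitely many tasks and evaluated on a new one. A basic question is how many training tasks it needs in order to compete with an agent that knows the task distribution. Rimon et al. (2022) answered it by estimating the density of the task parameters and planning against the estimate. Their guarantee requires a number of tasks that is exponential in the number of degrees of freedom (DoF).

Rimon et al. (2024) observed that this cost can be avoided for *decomposable task distributions* (DTD), in which a task consists of $K$ sub-tasks with independent parameters. By estimating each factor separately, they obtained an exponent that depends only on the DoF of a single sub-task. They gave no lower bound, and concluded that the number of sub-tasks does not determine the difficulty of the problem.

However, sub-tasks with independent parameters still interact through the state. A rare event in one sub-task can change the value of all later ones, and the probabilities of rare events are hard to estimate. We compute the cost of this interaction. Our contributions are as follows:

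1. We characterize the minimax regret for DTD up to constants, with no logarithmic gap, in terms of the sample size and of the dimension and influence of each sub-task.
2. In the setting of Rimon et al. (2024), we show that order $K^{1+d/\alpha}\epsilon^{-(2+d/\alpha)}$ training tasks are necessary and sufficient for per-step regret $\epsilon$. This corrects their theorem, and saves a factor of $K$ and a logarithm over the repaired version.
3. We construct an estimator that attains these rates for every $\alpha>0$, including priors that vanish on part of the parameter space. It is also minimax for learning a product of $K$ Hölder densities in total variation.

## 2 Background

We first set up the learning problem (Sec. 2.1), and then recall the existing guarantees (Sec. 2.2).

### 2.1 Problem Formulation

A **decomposable task** has parameters $\theta=(\theta_1,\dots,\theta_K)$, with $\theta_i\in\Theta_i\subseteq[0,1]^{d_i}$ and $1\le d_i\le d$. Fix times $0=t_0<\dots<t_K=H$ and let $L_i=t_i-t_{i-1}$. Between $t_{i-1}$ and $t_i$ the agent acts in a Markov decision process (MDP) $g_i(\theta_i)$, starting wherever the previous sub-task ended. We call $g=(g_1,\dots,g_K)$ the *environment*. The total reward lies in $[0,M]$. For per-step rewards in $[0,R_{\max}]$, one can take $M=R_{\max}H$.

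The **prior** is a product density $f=\prod_i f_i$ with $\alpha$-Hölder factors. The learner knows $g$, observes $N$ independent parameter vectors drawn from $f$, and outputs a history-dependent policy $\pi$. Write $J^\pi(\theta)$ for the expected return in task $\theta$, and $J^\pi_q=\mathbb E_{\theta\sim q}J^\pi(\theta)$. A *Bayes-optimal* policy $\pi^*_q$ maximizes $J^\pi_q$. The **regret** is
$$\mathcal R(\pi)=J_f^{\pi_f^*}-J_f^{\pi}.$$
Throughout,
$$\beta_i=\frac{\alpha}{2\alpha+d_i},\qquad \beta=\frac{\alpha}{2\alpha+d}.$$

### 2.2 Density Estimation Bounds for Meta-RL

**General priors:** For $\alpha\le1$, Theorem 6 of Rimon et al. (2022) bounds the regret of planning against a Gaussian kernel density estimate. Applied to the full parameter vector, it gives the rate $(\log N/N)^{\alpha/(2\alpha+\sum_i d_i)}$.

**Decomposable priors:** Theorem 3 of Rimon et al. (2024), the formal version of their Theorem 1, asserts that factor-wise estimates satisfy
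$$\mathcal R(\pi^*_{\hat f})\le C\,R_{\max}H\left(\frac{\log N}{N}\right)^{\beta}\tag{1}$$
with probability at least $1-1/N$, where $C$ does not depend on $K$.

## 3 Method

Sec. 3.1 identifies the quantity that is missing from (1). Sec. 3.2 states the resulting bounds, and Sec. 3.3 describes the estimator that attains them.

### 3.1 Coupling Between Sub-Tasks

The derivation of (1) uses the same distribution for the first state of sub-task $i$ under $f$ and under $\hat f$. That distribution depends on the priors of the earlier sub-tasks, so in general the two differ. One can repair the argument with the inequality $\|f-\hat f\|_1\le\sum_i\|f_i-\hat f_i\|_1$ and a union bound. This multiplies both the right-hand side of (1) and the failure probability by $K$.

To obtain the correct rate, we assign to each sub-task a *sensitivity* $B_i\le M$. It bounds the change in the return of a Bayes-optimal policy when $\theta_i$ is changed, with earlier parameters fixed and later ones averaged out (Definition 1). The choice $B_i=M$ is always valid, so no assumption is added to the model.

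### 3.2 PAC Bounds

Define
$$\Psi=\max\left\{\sum_{i=1}^K B_i\left(\frac{u_i}{N}\right)^{\beta_i}\ :\ u\in[0,1]^K,\ \ \sum_{i=1}^K u_iB_i^2\le M^2\right\}.\tag{2}$$

**Theorem 1** (informal). *Over DTD with $\alpha$-Hölder factors, total reward in $[0,M]$ and sensitivities $B_1,\dots,B_K$, the minimax regret is of order*
$$\min\{M,\Psi\}.$$
*Planning against a factor-wise density estimate attains this order, both in expectation and with probability at least $1-1/N$. No learner does better.*

The constants depend only on $\alpha$, $d$ and the Hölder radius. The formal statements are Theorem 2 (Appendix B) and Theorem 3 (Appendix C).

To interpret (2), suppose that $f_i$ has height $u_i$ on some region. There it can be estimated only to accuracy $(u_i/N)^{\beta_i}$. A decision in that region with stakes $B_i$ therefore costs $B_i(u_i/N)^{\beta_i}$ in regret. It also adds $u_iB_i^2$ to the variance of the return, and this variance cannot exceed $M^2$. The hardest problem is the one that buys the most regret with this variance budget. When $B_i=M$ and the dimensions are equal, it has $u_i=1/K$: each sub-task contains a rare decision that can settle the whole episode.

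### 3.3 The Estimator

Let $u$ be a maximizer in (2). We estimate each $f_i$ from the $i$-th coordinates of the training tasks, making two choices.

**Choosing the resolution from the whole task:** We use piecewise polynomial densities on cells of width about $h_i=(u_i/N)^{1/(2\alpha+d_i)}$. For strongly coupled sub-tasks of equal dimension, this is $(KN)^{-1/(2\alpha+d)}$. It is finer than the width one would choose to estimate $f_i$ alone.

**Fitting in a clipped divergence:** We select the estimate by pairwise tests adapted to
$$\rho_\tau(p,q)=\int\frac{(p-q)^2}{p+q+|p-q|/\tau},\qquad 0<\tau\le1,\tag{3}$$
where $0/0=0$. Small relative errors are charged quadratically and large ones linearly. This lets sampling errors add in quadrature across sub-tasks, while approximation errors near the zeros of $f_i$ are charged only in $L_1$.

## 4 Examples

We now evaluate (2) in several cases. Here "of order" refers to matching bounds in the sense of Theorems 2 and 3. Proofs are in Appendix D.

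**Identical sub-tasks:** If $d_i=d$ and $B_i=B$ for all $i$, then
$$\Psi=\begin{cases}KB\,N^{-\beta}, & B\le M/\sqrt K,\\ K^{1-\beta}B^{1-2\beta}M^{2\beta}N^{-\beta}, & B\ge M/\sqrt K.\end{cases}\tag{4}$$

**Unrestricted coupling:** This is the setting in which (1) was stated.

**Corollary 1.** *For $K$ sub-tasks of dimension $d$ and equal length $L\ge2$, with per-step rewards in $[0,R_{\max}]$, the minimax regret is of order*
$$R_{\max}H\min\left\{1,\ K^{\frac{\alpha+d}{2\alpha+d}}N^{-\frac{\alpha}{2\alpha+d}}\right\}.$$
*In particular, no learner satisfies (1) with a constant independent of $K$.*

For $\epsilon$ below a fixed constant, regret $\epsilon R_{\max}H$ thus requires order $K^{1+d/\alpha}\epsilon^{-(2+d/\alpha)}$ training tasks, and this many suffice. The central point of Rimon et al. (2024) stands, since the cost is polynomial in $K$ rather than exponential.

**Weak coupling:** Suppose that, under every product prior, the optimal reward-to-go at each time $t_i$ varies by at most $R_0$ over the reachable states. For example, $R_0=0$ if each sub-task ends in a fixed state. Then, with probability at least $1-1/N$,
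$$\mathcal R(\pi^*_{\hat f})\le C\sum_{i=1}^K(R_{\max}L_i+R_0)\,N^{-\beta_i}.\tag{5}$$
When $R_0=O(R_{\max}H/K)$, this implies (1) without the logarithm. It also charges each sub-task for its own dimension rather than for the largest one.

**Learning the prior:** The same rate governs the estimation of $f$ itself.

**Corollary 2.** *The minimax expected total variation error for estimating a product of $K$ $\alpha$-Hölder densities on $[0,1]^d$ is of order $\min\{1,K^{1-\beta}N^{-\beta}\}$.*

| Result | Coupling | Regret divided by $M$ | Status |
|---|---|---|---|
| Bound (1) as stated | any | $(\log N/N)^\beta$ | fails for large $K$ |
| Bound (1) repaired | any | $K(\log N/N)^\beta$ | upper bound, $\alpha\le1$ |
| Theorem 1 | any ($B=M$) | $K^{1-\beta}N^{-\beta}$ | tight, $\alpha>0$ |
| Theorem 1 | $B=M/\sqrt K$ | $\sqrt K\,N^{-\beta}$ | tight, $\alpha>0$ |
| Theorem 1 | $B=M/K$ | $N^{-\beta}$ | tight, $\alpha>0$ |

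*Table 1: Rates for $K$ sub-tasks of dimension $d$. All entries are capped at 1.*

## 5 Related Work

**PAC bounds for meta-RL** were obtained through algorithmic stability by Tamar et al. (2022) and through density estimation by Rimon et al. (2022). The DTD model and the idea of estimating its factors separately are due to Rimon et al. (2024).

**Learning product distributions:** Guo et al. (2021) showed that order $Kk/\epsilon^2$ samples are necessary and sufficient for general decision problems on $K$ independent variables with $k$ values each. When $\alpha\le1$, binning and applying their theorem gives another route to the upper bound of Corollary 1 at constant confidence. That route does not give our lower bound, the sharp dependence on the $B_i$, or the case $\alpha>1$. Nonparametric estimation under factorization assumptions has been studied by Lepski (2013), Vandermeulen and Ledent (2021) and Kwon et al. (2025), with emphasis on the exponent of $N$. The accuracy $(u/N)^\beta$ at density level $u$ appears in Patschkowski and Rohde (2016). Avital et al. (2026) characterize the total variation distance between two given product measures. Up to constants, (3) is the quantity in their Corollary 3.3 on testing two known distributions. We use it as a loss for estimation.

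**Estimation by testing** goes back to Le Cam (1973), and clipped tests to Huber (1965). Our selection rule is that of Birgé (2006). The volume argument in Lemma 2 adapts to $\rho_\tau$ the convexity argument that Compton et al. (2026) use for the local Hellinger entropy of mixtures.

**Variance arguments in RL:** Bounding a sum of conditional variances by the squared range of the return is standard (Azar et al., 2013). Wang et al. (2024) combine it with a mean-to-variance inequality for the triangular discrimination. Lemmas 1(iii) and 4 are clipped versions of these two steps. Our lower bound uses the method of Assouad (1983).

## 6 Conclusion

We determined the minimax regret of meta-RL with decomposable task distributions. The exponent of $N$ is set by the individual sub-tasks, and the dependence on their number is set by how strongly they are coupled.

The results are statistical. The estimator uses $\alpha$ and the sensitivities, and we do not bound its running time, although for $\alpha\le1$ a histogram suffices in expectation. Our hard environments depend discontinuously on $\theta$ and have state spaces that grow with $N$ and $K$. The DTD model allows both, and restricting either may permit faster rates.

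# Appendix

Appendix A completes the definitions. Appendices B and C derive the upper and lower bounds, and Appendix D treats the examples.

## A Smoothness and Sensitivity

Let $k=\lceil\alpha\rceil-1$. A function on $[0,1]^{d_i}$ is *$(\alpha,\Lambda)$-Hölder* if its partial derivatives of order at most $k$ are bounded by $\Lambda$, and those of order $k$ are $(\alpha-k)$-Hölder continuous with constant $\Lambda$. A density on a Borel set $\Theta_i$ is $(\alpha,\Lambda)$-Hölder if it is the restriction of such a function. After rescaling, this includes the priors of Rimon et al. (2024).

As in that work, we assume that returns are measurable and that optimal policies exist. Both hold automatically in Appendix C. Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha,d,\Lambda$ and may change from line to line.

**Definition 1** (Sensitivity). Let $B=(B_1,\dots,B_K)\in(0,M]^K$. For a product density $p$ and a function $W:\prod_i\Theta_i\to[0,M]$, put
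$$W_i(\theta_1,\dots,\theta_i)=\int W(\theta)\prod_{j>i}p_j(\theta_j)\,d\theta_j .$$
The pair $(p,W)$ is *$B$-sensitive* if, for every $i$, changing only $\theta_i$ changes $W_i$ by at most $B_i$. An environment *has sensitivities $B$* if for every product density $p$ there is a Bayes-optimal policy $\pi_p^*$ such that $(p,J^{\pi^*_p})$ is $B$-sensitive.

From now on, $\pi_p^*$ denotes such a policy. When all $B_i=M$, every Bayes-optimal policy qualifies.

## B PAC Bounds Using a Clipped Divergence

### B.1 Properties of the Divergence

**Lemma 1.** *Let $\rho=\rho_\tau$ and let $p,q,r$ be densities.*

*(i) $\rho$ is symmetric and jointly convex, and $\rho(p,q)\le\tau\|p-q\|_1$.*

*(ii) $\rho(p,r)\le8\rho(p,q)+8\rho(q,r)$.*

*(iii) If $|\psi|\le\tau$, then $\int|\psi||p-q|\le2\big(\rho(p,q)\int\psi^2q\big)^{1/2}+4\rho(p,q)$.*

*Proof.* For $a,b\ge0$, let $\kappa(a,b)=(a-b)^2/(a+b+|a-b|/\tau)$.

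(i) We have $\kappa(a,b)=(a+b)\varphi\big(\frac{a-b}{a+b}\big)$ with $\varphi(z)=z^2/(1+|z|/\tau)$. Since $\varphi''(z)=2(1+|z|/\tau)^{-3}>0$ and the perspective of a convex function is convex, $\kappa$ is convex. The other two claims are immediate.

For the remaining parts, put $x=|a-b|$. Since $\tau\le1$,
$$\kappa(a,b)\ge\frac{x^2}{2\min\{a,b\}+2x/\tau}.\tag{6}$$

(ii) Let $c\ge0$ and $y=|a-c|$. Exchanging $a$ and $c$ if necessary, we may assume $x\ge y/2$. The function $x^2/(2a+2x/\tau)$ increases in $x$, so (6) gives $\kappa(a,b)\ge y^2/(8a+4y/\tau)\ge\kappa(a,c)/8$. Now integrate.

(iii) If $x\le\tau b$, then (6) gives $x\le2\sqrt{b\,\kappa(a,b)}$. Otherwise it gives $\tau x\le4\kappa(a,b)$. Hence, pointwise,
$$|\psi||p-q|\le2|\psi|\sqrt{q\,\kappa(p,q)}+4\kappa(p,q).$$
Integrate and apply Cauchy–Schwarz. ∎

### B.2 Estimating One Factor

**Lemma 2.** *Let $Q\neq\emptyset$ be the set of densities in a subspace of $L_1$ of dimension at most $D$, and let $\tau\in(0,1]$. There is an estimator $\hat f$, with values in a finite subset of $Q$, that has the following property. For every density $f$ and every $x\ge0$, given $N$ independent samples from $f$, with probability at least $1-e^{-x}$,*
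$$\rho_\tau(f,\hat f)\le C_0\left(\inf_{q\in Q}\rho_\tau(f,q)+\frac{D+x}{N}\right),$$
*where $C_0$ is universal.*

*Proof.* Write $\rho=\rho_\tau$ and $r_0=1600D/N$.

**Packing.** Let $S\subseteq Q$ satisfy $\rho(s,s')>r_0$ for all distinct $s,s'\in S$. Fix $p\in Q$ and $R\ge r_0$, and let $\mathcal B=\{q\in Q:\rho(p,q)\le R\}$. This set is bounded and convex, so it has finite positive volume in its affine hull.

Put $t=r_0/(256R)$. For $s\in S\cap\mathcal B$, let $\mathcal B_s=(1-t)s+t\mathcal B\subseteq\mathcal B$. By Lemma 1(ii), $\rho(s,\cdot)\le16R$ on $\mathcal B$. By convexity, $\rho(s,\cdot)\le r_0/16$ on $\mathcal B_s$. If $\mathcal B_s$ met $\mathcal B_{s'}$, Lemma 1(ii) would give $\rho(s,s')\le r_0$. The sets $\mathcal B_s$ are therefore disjoint, and comparing volumes yields
$$|S\cap\mathcal B|\le(256R/r_0)^D.\tag{7}$$
Since $\rho\le2$, this bounds $|S|$. Fix a maximal such set $S$. Every $q\in Q$ then satisfies $\rho(q,s)\le r_0$ for some $s\in S$.

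**Tests.** Denote the samples by $X_1,\dots,X_N$. For $p,q\in S$, define
$$\psi=\frac{q-p}{p+q+|p-q|/\tau},\qquad T(p,q)=\frac1N\sum_{n=1}^N\psi(X_n)-\frac12\int\psi\,(p+q).$$
Then $T(q,p)=-T(p,q)$. With $r=\rho(p,q)$, we have $|\psi|\le\tau\le 1$, $\int\psi(q-p)=r$ and $\int\psi^2p\le r$.

Suppose that $\rho(f,p)\le r/100$. Lemma 1(iii) gives $\int|\psi||f-p|\le r/4$, and so
$$\mathbb E\,T(p,q)=\int\psi(f-p)-\frac r2\le-\frac r4,\qquad\int\psi^2f\le\frac{5r}4.$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb P\big(T(p,q)\ge0\big)\le\mathbb E\,e^{NT(p,q)/10}\le e^{N(-r/40+r/80)}=e^{-Nr/80}.\tag{8}$$

**Selection.** Let $\hat f$ minimize
$$\mathrm{crit}(p)=\max\{\rho(p,q):q\in S,\ T(p,q)\ge0\}$$
over $p\in S$. The maximum is over a nonempty set because $T(p,p)=0$. For any $p\in S$, one of $T(p,\hat f)$ and $T(\hat f,p)$ is nonnegative. Hence
$$\rho(p,\hat f)\le\max\{\mathrm{crit}(p),\mathrm{crit}(\hat f)\}=\mathrm{crit}(p).$$

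Now let $p\in S$ minimize $\rho(f,p)$, and put $R=100\rho(f,p)+160x/N$. By (8), followed by (7) on the shells $2^jr_0<\rho(p,q)\le2^{j+1}r_0$,
$$\mathbb P\big(\mathrm{crit}(p)>R\big)\le e^{-x}\sum_{q\in S\setminus\{p\}}e^{-N\rho(p,q)/160}\le e^{-x}\sum_{j\ge0}\left(2^{j+9}e^{-10\cdot2^j}\right)^D\le e^{-x}.$$
Outside this event, $\rho(f,\hat f)\le8\rho(f,p)+8R$. Finally, $\rho(f,p)\le8\inf_{q\in Q}\rho(f,q)+8r_0$ by the maximality of $S$. ∎

**Lemma 3.** *For $h,\tau\in(0,1]$, there is an estimator $\hat f_i$, which is a density on $\Theta_i$, such that for every $(\alpha,\Lambda)$-Hölder $f_i$ and every $x\ge0$, with probability at least $1-e^{-x}$,*
$$\rho_\tau(f_i,\hat f_i)\le C\left(\tau h^\alpha+\frac{h^{-d_i}+x}{N}\right).$$

*Proof.* Partition $[0,1]^{d_i}$ into $\lceil1/h\rceil^{d_i}$ equal cubes. Consider the functions on $\Theta_i$ that are polynomials of degree at most $k$ on each cube. They form a space of dimension at most $Ch^{-d_i}$.

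Taking Taylor polynomials and adding a constant, we find $P$ in this space with $f_i\le P\le f_i+Ch^\alpha$ on $\Theta_i$. Then $Z=\int_{\Theta_i}P$ lies in $[1,1+Ch^\alpha]$, and the density $P/Z$ satisfies $\|P/Z-f_i\|_1\le2(Z-1)$. Apply Lemma 2 and Lemma 1(i). ∎

### B.3 From Factors to Returns

**Lemma 4.** *Let $p,q$ be product densities and let $(p,W)$ be $B$-sensitive. Let $\tau_i\in(0,1]$ and $\rho_i=\rho_{\tau_i}(p_i,q_i)$. There are real numbers $A\ge|\mathbb E_pW-\mathbb E_qW|$ and $v_i\in[0,B_i^2]$ such that*
$$A\le\sum_{i=1}^K\left(2\sqrt{\rho_iv_i}+\frac{4B_i\rho_i}{\tau_i}\right),\qquad\sum_{i=1}^Kv_i\le\frac{M^2}4+MA.$$

*Proof.* Let $\Delta_i=W_i-W_{i-1}$. Since $W_{i-1}=\int W_i\,p_i\,d\theta_i$, we have $|\Delta_i|\le B_i$ and $\int\Delta_ip_i\,d\theta_i=0$. Define
$$m_i=\int\Delta_i\,q_i\,d\theta_i=\int\Delta_i\,(q_i-p_i)\,d\theta_i,\qquad A=\sum_i\mathbb E_q|m_i|,\qquad v_i=\mathbb E_q\Delta_i^2.$$
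Because $W_0=\mathbb E_pW$ and $W_K=W$, we have $\mathbb E_qW-\mathbb E_pW=\sum_i\mathbb E_qm_i$. This is at most $A$ in absolute value.

For fixed $\theta_1,\dots,\theta_{i-1}$, Lemma 1(iii) with $\psi=\tau_i\Delta_i/B_i$ gives
$$|m_i|\le2\Big(\rho_i\int\Delta_i^2\,q_i\,d\theta_i\Big)^{1/2}+\frac{4B_i\rho_i}{\tau_i}.$$
Taking expectations and using Jensen's inequality proves the first bound.

For the second, let $\overline W_i=W_i-M/2$, so that $|\overline W_i|\le M/2$. Then
$$v_i=\mathbb E_q\overline W_i^2-\mathbb E_q\overline W_{i-1}^2-2\,\mathbb E_q\big[\overline W_{i-1}m_i\big].$$
Summing over $i$ completes the proof. ∎

### B.4 Bounds for Decomposable Distributions

Let $u$ be a maximizer in (2), and set
$$h_i=(u_i/N)^{1/(2\alpha+d_i)},\qquad\omega_i=h_i^\alpha .$$

**Lemma 5.** *Every $u_i$ is positive. If $u_i<1$, then $\omega_i/u_i\le B_i\Psi/(2\beta M^2)$.*

*Proof.* Suppose $u_i<1$. Multiply $u$ by $1-t$ and then add $tM^2/B_i^2$ to coordinate $i$. The result is feasible for small $t>0$.

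If $u_i=0$, the objective gains a term of order $t^{\beta_i}$ and loses $O(t)$, contradicting optimality. Hence all coordinates are positive. The derivative at $t=0$ must be nonpositive, which reads
$$\frac{\beta_i\omega_iM^2}{u_iB_i}\le\sum_j\beta_jB_j\omega_j\le\frac\Psi2.$$
Finally, $\beta_i\ge\beta$. ∎

By the definitions,
$$\Psi=\sum_iB_i\omega_i,\qquad\frac{h_i^{-d_i}}N=\frac{\omega_i^2}{u_i},\qquad h_i^{d_i}\le N^{-1/(2\alpha+1)}.\tag{9}$$

If $\Psi>\beta M$, every policy has regret at most $M\le\min\{M,\Psi\}/\beta$, and any estimator will do. Assume then that $\Psi\le\beta M$, and put $\tau_i=\omega_i/u_i$. We have $\tau_i\le1$, by Lemma 5 when $u_i<1$ and directly when $u_i=1$. Let $\hat f_i$ be the estimator of Lemma 3 with parameters $(h_i,\tau_i)$, and let $\hat f=\prod_i\hat f_i$. Define
$$\rho_i=\rho_{\tau_i}(f_i,\hat f_i),\qquad Y_i=\max\Big\{1,\frac{\rho_i}{\tau_i\omega_i}\Big\},\qquad G=\sum_iY_iB_i\omega_i\ \ge\Psi.$$

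**Bounding the regret by $G$.** Let $(p,q)$ be either $(f,\hat f)$ or $(\hat f,f)$, and let $(p,W)$ be $B$-sensitive. The terms in Lemma 4 are bounded as follows.

- For every $i$, we have $B_i\rho_i/\tau_i\le Y_iB_i\omega_i$.
- If $u_i=1$, then $\tau_i=\omega_i$, and so $\sqrt{\rho_iv_i}\le Y_iB_i\omega_i$.
- By Lemma 5, $\sum_{i:u_i<1}\rho_i\le G\Psi/(2\beta M^2)$.

Apply Cauchy–Schwarz to the indices with $u_i<1$, and then use $\Psi\le G$ and $\Psi\le\beta M$:
$$A\le6G+2\sqrt{\frac{G\Psi}{2\beta M^2}\Big(\frac{M^2}4+MA\Big)}\le6G+\frac G{\sqrt{2\beta}}+\sqrt{2GA}.$$
Since $\sqrt{2GA}\le G+A/2$, we conclude that
$$|\mathbb E_fW-\mathbb E_{\hat f}W|\le\big(14+\sqrt{2/\beta}\big)\,G.\tag{10}$$
This holds for every training sample and every such $W$. By the optimality of $\pi^*_{\hat f}$ under $\hat f$,
$$\mathcal R(\pi^*_{\hat f})\le\Big(J_f^{\pi_f^*}-J_{\hat f}^{\pi_f^*}\Big)+\Big(J_{\hat f}^{\pi_{\hat f}^*}-J_f^{\pi_{\hat f}^*}\Big)\le CG.$$
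Here (10) is used with $p=f$ for the first term and with $p=\hat f$ for the second.

**Bounding $G$.** By Lemma 3 and (9), there is $C_1=C_1(\alpha,d,\Lambda)\ge1$ such that
$$\xi_i=N^{1/(2\alpha+1)}\,(Y_i/C_1-1)_+$$
satisfies $\mathbb P(\xi_i>x)\le e^{-x}$ for all $x\ge0$. Hence $\mathbb E e^{\xi_i/2}\le2$. By convexity, the weighted average $\xi=\sum_iB_i\omega_i\xi_i/\Psi$ also satisfies $\mathbb Ee^{\xi/2}\le2$. Thus $\xi\le2\log(2/\delta)$ with probability at least $1-\delta$. Moreover,
$$G\le C_1\Psi\big(1+N^{-1/(2\alpha+1)}\xi\big),$$
and in particular $\mathbb EG\le C\Psi$. We have proved the upper bound.

**Theorem 2.** *Let $\alpha,\Lambda>0$ and $K,N\ge1$. For every environment with total reward in $[0,M]$ and sensitivities $B$, there is a product density estimator $\hat f$ with the following property. For every prior with $(\alpha,\Lambda)$-Hölder factors and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
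$$\mathcal R(\pi^*_{\hat f})\le C\min\{M,\Psi\}\left(1+\frac{\log(1/\delta)}{N^{1/(2\alpha+1)}}\right),$$
*where $C=C(\alpha,d,\Lambda)$. In particular, after enlarging $C$, the bound $C\min\{M,\Psi\}$ holds in expectation and with probability at least $1-1/N$.*

For $\alpha\le1$, the histogram on the cells of Lemma 3 attains the same bound in expectation. Its mean $\bar f_i$ satisfies $\|f_i-\bar f_i\|_1\le Ch_i^\alpha$, and the binomial variance gives $\mathbb E\int(\hat f_i-\bar f_i)^2/\bar f_i\le Ch_i^{-d_i}/N$. Lemma 1 then yields $\mathbb EY_i\le C$, so $\mathbb EG\le C\Psi$.

## C A Matching Lower Bound

Take $\Theta_i=[0,1]^{d_i}$ and keep $u_i,h_i,\omega_i$ as in Appendix B.4. Lemma 5 and (9) hold for every value of $\Psi$. Set
$$n_i=\lceil1/h_i\rceil,\qquad b_i=\frac{B_i}4,\qquad\eta_i=\frac{\omega_i}{64}\min\Big\{1,\frac M\Psi\Big\},\qquad\ell_i=\frac{u_i}{64}+\eta_i.$$
Using $B_i\le M$ and the constraint in (2), we obtain
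$$\sum_ib_i\eta_i=\frac{\min\{M,\Psi\}}{256},\qquad\sum_ib_i^2\ell_i\le\frac{M^2}{512}.\tag{11}$$

### C.1 The Priors

In each dimension $m\le d$, let $U=[1/8,3/8]^m$ and fix three smooth functions on $\mathbb R^m$:

- a function $\chi$ with values in $[0,1]$, equal to 1 on $U$ and supported in $(0,1/2)^m$;
- a density $\phi$ supported in $(1/2,1)^m$;
- a nonzero function $\zeta$ with $|\zeta|\le1$, supported in $(0,1)^m$ and odd under reflection of the first coordinate about $1/2$.

For sub-task $i$ we use the functions of dimension $d_i$. Partition $U$ into cubes $U_{ij}$ of side $1/(4n_i)$, for $1\le j\le n_i^{d_i}$, and let $U_{i0}=\Theta_i\setminus U$. Let $\zeta_{ij}$ be $\zeta$ with its domain translated and scaled to $U_{ij}$. For signs $\sigma=(\sigma_{ij})$, define $f^\sigma=\prod_if_i^\sigma$ by
$$f_i^\sigma=\ell_i\chi+\Big(1-\ell_i\int\chi\Big)\phi+\eta_i\sum_{j\ge1}\sigma_{ij}\zeta_{ij}.$$
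Since $\eta_i\le\ell_i\le1$ and $\int\zeta=0$, each factor is a density.

To check smoothness, note that $\eta_in_i^\alpha\le2^\alpha$. Up to constants depending on $\alpha$ and $d$, the derivatives of the last term of order at most $k$ are bounded by $\eta_in_i^k$. Its derivatives of order $k$ change over a distance $t$ by at most a constant times
$$\eta_in_i^k\min\{1,n_it\}\le\eta_in_i^\alpha t^{\alpha-k}.$$
Thus every $f_i^\sigma$ is $(\alpha,\Lambda_0)$-Hölder on all of $\mathbb R^{d_i}$, for some $\Lambda_0=\Lambda_0(\alpha,d)$.

Suppose $\sigma$ and $\sigma'$ differ only at $(i,j)$. The two factors differ only on $U_{ij}$, where their sum is $2\ell_i$ and their difference is at most $2\eta_i$ in absolute value. By (9),
$$\int\Big(\sqrt{f_i^\sigma}-\sqrt{f_i^{\sigma'}}\Big)^2\le\frac{2\eta_i^2h_i^{d_i}}{\ell_i}\le\frac{\omega_i^2h_i^{d_i}}{32u_i}=\frac1{32N}.$$
The squared Hellinger distance on the left is subadditive over products, and its square root bounds total variation. The laws of the training data therefore satisfy
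$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/2.\tag{12}$$

### C.2 The Environment

The state holds the time, a label, and a counter that starts at $x_0=0$. Let $y_i=\operatorname{sign}\zeta_{ij}$ on $U_{ij}$ for $j\ge1$, and $y_i=0$ on $U_{i0}$. Sub-task $i$ has two steps.

1. The label is set to the index $j$ with $\theta_i\in U_{ij}$, whatever the action.
2. The agent chooses $a\in\{-1,1\}$, and the counter becomes $x_i=x_{i-1}+b_i\,a\,y_i(\theta_i)$.

The only reward is $V_K(x_K)$, paid in the last step, where
$$V_K(x)=\min\big\{M,\max\{0,M/2+x\}\big\}.$$
Only finitely many states are reachable.

**Sensitivities.** Under a product prior $p$, backward induction gives the optimal values
$$V_{i-1}(x)=\sum_{j\ge0}\max_{a}\int_{U_{ij}}V_i\big(x+b_i\,a\,y_i(\theta_i)\big)\,p_i(\theta_i)\,d\theta_i,\qquad x\in\mathbb R.\tag{13}$$
By induction, each $V_i$ is nondecreasing and 1-Lipschitz. A deterministic policy attaining these maxima is Bayes-optimal, and for it $W_i=V_i(x_i)$. Changing $\theta_i$ changes $x_i$ by at most $2b_i\le B_i$. The environment therefore has sensitivities $B$.

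**Controlling the counter.** Under $f^\sigma$, the symmetry of $\zeta$ gives
$$\int_{U_{ij}}y_i\,f_i^\sigma=\sigma_{ij}\gamma_i\quad(j\ge1),\qquad\text{where }\gamma_i=\eta_i\|\zeta\|_1(4n_i)^{-d_i}.\tag{14}$$
Let $\Gamma=\sum_ib_i\gamma_in_i^{d_i}$. By (11), there is $c_0=c_0(d)>0$ such that
$$c_0\min\{M,\Psi\}\le\Gamma\le M/256.$$

Under any policy, the action in sub-task $i$ depends on $\theta_i$ only through the label. Given the history before sub-task $i$, the increment $x_i-x_{i-1}$ therefore has mean at most $b_i\gamma_in_i^{d_i}$ in absolute value, and second moment at most $b_i^2\ell_i$. Consequently, $x_{i'}-x_i$ is the sum of a drift of size at most $\Gamma$ and a martingale term of variance at most $M^2/512$. Chebyshev's inequality at level $M/16$ shows that, for every policy,
$$\mathbb P\big(|x_{i'}-x_i|\le M/8\big)\ge1/2\qquad(0\le i\le i'\le K).\tag{15}$$

**The cost of a wrong action.** Take $p=f^\sigma$ in (13), and put
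$$D_i(x)=V_i(x+b_i)-V_i(x-b_i)\in[0,2b_i].$$
By (14), for $j\ge1$ the integral in (13) at $a=\sigma_{ij}$ exceeds that at $a=-\sigma_{ij}$ by exactly $\gamma_iD_i(x)$. Playing $\sigma_{ij}$ on label $j$ is thus optimal for every value of the counter.

It follows that $V_i(x)=\mathbb EV_K(x+Z)$, where $Z$ is the sum of the later increments under this policy and does not depend on $x$. If $|x|\le M/8$ and $|Z|\le M/8$, both points $x+Z\pm b_i$ lie in $[-M/2,M/2]$, where $V_K$ has slope 1. By (15) and the monotonicity of $V_K$,
$$D_i(x)\ge b_i\qquad\text{whenever }|x|\le M/8.\tag{16}$$

### C.3 Bounding the Regret

Fix a policy $\pi$. Let $\mathcal H_i$ be the history just before the $i$-th label is revealed, which is independent of $\theta_i$. Telescoping $V_0(0)-V_K(x_K)$ gives
$$\mathcal R(\pi)=\sum_i\sum_{j\ge1}\gamma_i\,\mathbb E\big[D_i(x_{i-1})\,\pi(-\sigma_{ij}\mid\mathcal H_i,j)\big].$$
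Define
$$F_{ij}^a=\mathbb E\big[\mathbf 1\{|x_{i-1}|\le M/8\}\,\pi(a\mid\mathcal H_i,j)\big].$$
By (15), (16) and $0\le D_i\le2b_i$,
$$\sum_i\sum_{j\ge1}\gamma_ib_iF_{ij}^{-\sigma_{ij}}\le\mathcal R(\pi)\le2\Gamma,\qquad F_{ij}^++F_{ij}^-\ge\frac12.\tag{17}$$
For fixed $\pi$, the numbers $F^a_{ij}$ depend only on the priors of sub-tasks $1,\dots,i-1$. In particular, they do not depend on $\sigma_{ij}$.

Now let $\pi$ be the output of a learner, and include any internal randomness in the training data. Let $\sigma^+$ and $\sigma^-$ differ only at $(i,j)$, where they equal $+1$ and $-1$. Then $F^\pm_{ij}$ are the same functions of the data under both. By (12) and (17),
$$\mathbb E_{\sigma^+}F_{ij}^-+\mathbb E_{\sigma^-}F_{ij}^+\ge\frac12\big(1-\mathrm{TV}(\mathbb P_{\sigma^+},\mathbb P_{\sigma^-})\big)\ge\frac14.$$
Averaging (17) over uniform $\sigma$ shows that $\mathbb E_\sigma\mathcal R\ge\Gamma/8$ for some $\sigma$. Since $\mathcal R\le2\Gamma$, the same $\sigma$ satisfies $\mathbb P_\sigma(\mathcal R\ge\Gamma/16)\ge1/32$. We have proved the lower bound.

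**Theorem 3.** *There are constants $c,\Lambda_0>0$, depending only on $\alpha$ and $d$, with the following property. Let $\Lambda\ge\Lambda_0$, $K,N\ge1$, $1\le d_i\le d$ and $B\in(0,M]^K$. There is an environment with finitely many states, two actions, total reward in $[0,M]$ and sensitivities $B$ in which, for every learner, some prior with $(\alpha,\Lambda)$-Hölder factors gives*
$$\mathbb E\,\mathcal R\ge c\min\{M,\Psi\}\qquad\text{and}\qquad\mathbb P\big(\mathcal R\ge c\min\{M,\Psi\}\big)\ge\frac1{32}.$$

The learner may be randomized and need not estimate a density.

## D Proofs for the Examples

**Equation (4).** By concavity and symmetry, the maximum in (2) is attained at $u_i=\min\{1,M^2/(KB^2)\}$ for all $i$.

**Corollary 1.** The upper bound is Theorem 2 with $B_i=M=R_{\max}H$, together with (4).

For the lower bound, use the construction of Appendix C with $K'=\lceil K/2\rceil$ sub-tasks and $B_i=M=R_{\max}H/2$. Pad each sub-task to length $L$ with idle steps. Append $K-K'$ sub-tasks that preserve the counter, ignore their parameters, and have a fixed $(\alpha,\Lambda_0)$-Hölder prior.

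Starting from the second step of sub-task $K'$, there are $(K-K')L+L-1\ge H/2$ steps. Paying the reward in equal parts over these steps keeps each per-step reward in $[0,R_{\max}]$. These changes do not alter the return or reveal anything before a decision is made. Theorem 3 and (4) therefore give the claimed bound.

For the last assertion, take $K=\lceil N^{\alpha/(\alpha+d)}\rceil$. For every learner there is then a prior under which the regret is at least a fixed fraction of $R_{\max}H$, with probability at least $1/32$. This contradicts (1) for large $N$. The factors of these priors are supported in the unit cube and are uniformly bounded and uniformly Hölder on $\mathbb R^d$, so they satisfy the hypotheses under which (1) was stated.

**Equation (5).** Under a product prior, the later parameters are independent of the history at time $t_i$. The optimal reward-to-go is therefore a function $V_i$ of the state $s_{t_i}$. For the policy given by backward induction over sub-tasks,
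$$W_i=\mathbb E\Big[\sum_{t\le t_i}r_t+V_i(s_{t_i})\ \Big|\ \theta_1,\dots,\theta_i\Big],$$
where $r_t$ is the reward at step $t$. Rewards up to time $t_{i-1}$ do not depend on $\theta_i$, so $B_i=\min\{M,R_{\max}L_i+R_0\}$ is valid. Now apply Theorem 2 with $\Psi\le\sum_iB_iN^{-\beta_i}$.

**Corollary 2.** Take $M=B_i=1$, so that $\Psi=K^{1-\beta}N^{-\beta}$. If $\Psi>\beta$, the upper bound is trivial. Otherwise (10) applies to every indicator function $W$, and so $\mathbb E\,\mathrm{TV}(f,\hat f)\le C\,\mathbb EG\le C\Psi$.

Conversely, let $\tilde f$ be any estimated distribution, not necessarily a product. In the finite environment of Theorem 3, a Bayes-optimal policy for $\tilde f$ has regret at most $2\,\mathrm{TV}(f,\tilde f)$. The lower bound follows from that theorem. ∎
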